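# Inapproximability of the best error bound for linear complementarity problems of $B_\pi^R$-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** It is proved that, unless P = NP, no error bound computable in polynomial time for the linear complementarity problems (LCPs) of $n\times n$ $B_\pi^R$-matrices is always within a factor $n^c$ of the best constant. This holds for every $c<1/12$ in the infinity norm, even if $\pi>0$ is given and all row sums are 1. With arbitrary positive row sums, it holds for every $c<1/p$ in the $p$-norm. For $B$-matrices and the infinity norm, an almost polynomial factor is excluded under the exponential time hypothesis. For matrices diagonally similar to $B_\pi^R$-matrices, every factor $2^{n^c}$ is excluded unless P = NP.

**Keywords** Error bounds, Linear complementarity problems, $B_\pi^R$-matrices, $B$-matrices, Hardness of approximation

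**Mathematics Subject Classification** 90C33 · 90C31 · 68Q17 · 65F35

## 1 Introduction

This paper establishes limits on the sharpness of efficiently computable error bounds for LCPs of $B_\pi^R$-matrices. If the matrix $M$ of an LCP is a $P$-matrix, the distance from any vector to the solution is at most a constant times its natural residual. The best constant $\kappa_p(M)$ in the $p$-norm is given by a formula of Chen and Xiang [2]. The formula involves exponentially many inverses, so many authors have looked for simple upper bounds for subclasses of $P$-matrices.

Bounds for $B$-matrices can be found in [4, 6, 11]. For the larger class of $B_\pi^R$-matrices, introduced in [13], a bound with a parameter was given in [7], and optimal parameters were studied in [5]. Orera and Peña [14] removed the parameter and showed through examples that the choice of $\pi$ can considerably improve the bound. This raises the question of whether some formula, or some choice of its parameters, always comes close to the best constant. Zamani and Hladík [17] proved that computing the analogous constant for general absolute value equations is NP-hard. Their result concerns exact values and unrestricted matrices, so it does not answer this question.

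We give a negative answer under standard complexity assumptions. Our main result, Theorem 2, shows that it is NP-hard to approximate $\kappa_\infty(M)$ within $n^c$, for any $c<1/12$, for $B_\pi^R$-matrices with $\pi>0$ and unit row sums. Unless NP = coNP, optimizing polynomially many bits of parameters does not help. By contrast, the LCPs themselves can be solved with $O(n^3)$ operations.

Section 2 gathers basic results. In Section 3 we associate a $B_\pi^R$-matrix with a labelled graph, estimate its best constant from both sides, and construct the required graphs. Section 4 contains the main result and the results for $B$-matrices, other norms and diagonal similarity.

Finally, we fix some terminology. We write $e=(1,\dots,1)^T$, and $e_i$ is the $i$th unit vector. Inequalities and absolute values are entrywise. A *$P$-matrix* has positive principal minors, and a *$Z$-matrix* has nonpositive off-diagonal entries. A $Z$-matrix with positive row sums is a nonsingular *$M$-matrix*, so its inverse is nonnegative. The *exponential time hypothesis* (ETH) states that 3SAT with $m$ variables cannot be solved in time $2^{o(m)}$.

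## 2 Some basic results on error bounds and $B_\pi^R$-matrices

Given a $P$-matrix $M$ and $q\in\mathbf R^n$, the LCP
$$x\ge0,\qquad Mx+q\ge0,\qquad x^T(Mx+q)=0$$
has a unique solution $x^*$. Let $r(x):=\min(x,Mx+q)$ and $M_D:=I-D+DM$, where $D=\operatorname{diag}(d_i)$. By [2], for $1\le p\le\infty$,
$$\|x-x^*\|_p\le\kappa_p(M)\|r(x)\|_p,\qquad \kappa_p(M):=\max_{d\in[0,1]^n}\|M_D^{-1}\|_p. \tag{1}$$
For an index set $S$, let $D_S$ have $d_i=1$ for $i\in S$ and $d_i=0$ otherwise. The following facts are known (cf. [2, 17]), and we include a short proof.

**Proposition 1** *Let $M$ be a $P$-matrix. The maximum in (1) is attained at some $D_S$, and $\kappa_p(M)$ is the least constant for which the inequality in (1) holds for all $q$ and $x$.*

*Proof* The determinant and the adjugate of $M_D$ are affine in each $d_i$, and $\det M_{D_S}>0$. Hence $M_D^{-1}$ is a convex combination of the matrices $M_{D_S}^{-1}$. Now let $D=D_S$ and $q=(I-D)e-MDe$. Then $x^*=De$, and $r(x)=M_D(x-x^*)$ near $x^*$. So every valid constant is at least $\|M_D^{-1}\|_p$. □

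**Definition 1** An *efficient error bound of ratio $\omega(n)$* for a class of $P$-matrices is a polynomial-time algorithm that, given a rational $n\times n$ matrix $M$ of the class, returns a number $b(M)$ with
$$\kappa_p(M)\le b(M)\le\omega(n)\,\kappa_p(M).$$

**Definition 2** ([13]) Let $0<e^T\pi\le1$. A matrix $M=(m_{ij})$ with $R:=Me>0$ is a *$B_\pi^R$-matrix* if $\pi_jR_i>m_{ij}$ for all $i\ne j$. It is a *$B$-matrix* if this holds with $\pi=e/n$.

These matrices are $P$-matrices when $\pi\ge0$ (see [13] and Theorem 1 of [14]). Multiplying rows by positive numbers preserves the definition, with the same $\pi$. Proposition 2 of [14] writes a $B_\pi^R$-matrix with $\pi>0$ as a $Z$-matrix with positive row sums plus a nonnegative matrix of rank at most one. We shall use the converse.

**Lemma 1** *Let $A$ be a $Z$-matrix with $Ae>0$, and let $u,v\ge0$ with $e^Tv=1$. Choose $\varepsilon>0$ with $n\varepsilon u\le Ae$. Then $M=A+uv^T$ is a $B_\pi^R$-matrix for*
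$$\pi=\frac{v+\varepsilon e}{1+n\varepsilon}>0.$$
*If $v=e/n$, then $M$ is a $B$-matrix.*

*Proof* We have $R=Ae+u>0$ and $R\ge(1+n\varepsilon)u$. Therefore, for $i\ne j$,
$$\pi_jR_i>\frac{v_jR_i}{1+n\varepsilon}\ge u_iv_j\ge m_{ij}.$$
If $v=e/n$, then $\pi=e/n$. □

Since this $\pi$ is explicit, our results remain true when $\pi$ is supplied with the matrix.

*Remark 1* For a $B_\pi^R$-matrix with $\pi\ge0$, formula (3) of [14] gives $M=B^++R\hat\pi^T$, where $B^+$ is a nonsingular $M$-matrix and $\hat\pi\ge0$. By the Sherman–Morrison formula, $M[S]^{-1}R_S>0$ for every principal submatrix $M[S]$. By [15], Lemke's method with covering vector $R$ then solves the LCP in at most $n+1$ pivots.

## 3 Norms of inverses for matrices associated with labelled graphs

A *labelled graph* will be an acyclic digraph with vertex set $V$, together with a nonempty set $\Lambda$ of labels. Each vertex $i$ has at most two outgoing arcs and carries a set $\Lambda(i)\subseteq\Lambda$ of at most two labels. A distinguished vertex $t$ has no outgoing arcs and no labels. For $T\subseteq\Lambda$, a *$T$-path* is a directed path whose vertices all satisfy $\Lambda(i)\subseteq T$.

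Our matrices are indexed by the disjoint union $V\cup\Lambda\cup\{o\}$, where $o$ is a new index. Let $N:=|\Lambda|$ and define $A$ by
$$\begin{aligned}
(Ay)_i&=y_i-\tfrac15\sum_{i\to j}y_j-\tfrac15\sum_{\ell\in\Lambda(i)}y_\ell, && i\in V,\\
(Ay)_\ell&=(N+1)y_\ell-Ny_o, && \ell\in\Lambda,\\
(Ay)_o&=(N+1)y_o-\sum_{\ell\in\Lambda}y_\ell.
\end{aligned} \tag{2}$$
This is a $Z$-matrix with positive row sums. Given $W>0$ and $v\ge0$ with $e^Tv=1$ and $v_o>0$, put
$$\beta:=1/v_o,\qquad u:=\beta(e_t+We_o),\qquad M:=\operatorname{diag}(Ae+u)^{-1}(A+uv^T). \tag{3}$$
By Lemma 1, $M$ is a $B_\pi^R$-matrix with $\pi>0$ and $R=e$.

For $i\in V$, let $f_i^{(T)}$ be the sum of $5^{-\text{length}}$ over all $T$-paths from $i$ to $t$. In particular, $f_t^{(T)}=1$. Extend $f^{(T)}$ by zero outside $V$, and define
$$\Phi(T):=v^Tf^{(T)},\qquad \nu(T):=v_o+\sum_{\ell\in\Lambda\setminus T}v_\ell,$$
$$\mu:=\max_{T\subseteq\Lambda}\ \min\left\{\frac{W}{|T|+2},\ \frac{\Phi(T)}{\nu(T)}\right\}.$$
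The next result relates the best constant to the existence of paths that use few labels.

**Theorem 1** *The matrix $M$ given by (3) satisfies*
$$\mu-1\le v_o\,\kappa_\infty(M)\le4\mu+25. \tag{4}$$

*Proof* Fix $D=D_S$. The matrix $A_D=I-D+DA$ is a $Z$-matrix with positive row sums, so $A_D^{-1}\ge0$. Let
$$f:=A_D^{-1}De_t,\qquad g:=A_D^{-1}De_o,\qquad \varphi:=v^Tf,\qquad \psi:=v^Tg,\qquad T:=\Lambda\setminus S.$$
Both $f$ and $g$ are nonnegative and vanish outside $S$. By (2), $f$ also vanishes on $\Lambda\cup\{o\}$. If $o\notin S$, then $g=0$.

If $o\in S$, put $\theta:=N/(N+1)\in[1/2,1)$. The last two rows of (2) give $g_\ell=\theta g_o$ for $\ell\in\Lambda\setminus T$ and $g_o=1/(1+\theta(|T|+1))$. Hence
$$\frac1{|T|+2}\le g_o\le\frac2{|T|+2},\qquad \psi\ge g_ov_o,\qquad \psi\ge\tfrac12g_o\nu(T). \tag{5}$$
In both cases, backward induction along the arcs gives $f\le e$ and $g\le g_oe$.

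Let us first estimate $\|M_D^{-1}\|_\infty$. By (3), $\|M_Dy\|_\infty\le1$ is equivalent to
$$|A_Dy+Duv^Ty|\le A_De+Du.$$
This holds if and only if
$$A_Dy+Duv^Ty=w+\beta\lambda_1De_t+\beta W\lambda_2De_o$$
for some $w,\lambda_1,\lambda_2$ with $|w|\le A_De$ and $|\lambda_1|,|\lambda_2|\le1$. Put $z:=A_D^{-1}w$, so that $|z|\le e$, and $\sigma:=v^Ty$. Then
$$y=z+\beta(\lambda_1-\sigma)f+\beta W(\lambda_2-\sigma)g,\qquad
\sigma=\frac{v^Tz+\beta\varphi\lambda_1+\beta W\psi\lambda_2}{1+\beta\varphi+\beta W\psi}.$$
Thus $|\sigma|\le1$ and
$$|\lambda_2-\sigma|\le\frac{2(1+\beta\varphi)}{1+\beta\varphi+\beta W\psi}.$$
For $z=-e$, $\lambda_1=-1$ and $\lambda_2=1$, the number $\lambda_2-\sigma$ equals this upper bound. Using the component $y_o$ for the lower estimate, we obtain
$$2\beta Y-1\le\|M_D^{-1}\|_\infty\le1+2\beta+2\beta Y,\qquad
Y:=\frac{Wg_o(1+\beta\varphi)}{1+\beta\varphi+\beta W\psi}. \tag{6}$$
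If $o\notin S$, then $Y=0$. Otherwise,
$$\frac1Y=\frac1{Wg_o}+\frac{\psi}{g_o(v_o+\varphi)}. \tag{7}$$

Now we prove the upper bound in (4). For $o\in S$, we claim that
$$f\le f^{(T)}+10\,g/g_o. \tag{8}$$
This is clear at $t$ and outside $V\cap S$. At any other vertex $i$ we use backward induction.

- If $\Lambda(i)\not\subseteq T$, then $g_i\ge\theta g_o/5\ge g_o/10$, while $f_i\le1$.
- If $\Lambda(i)\subseteq T$, then each of $f_i$, $f_i^{(T)}$ and $g_i$ is one fifth of the sum of the corresponding values at the successors of $i$.

This proves (8), and so $\varphi\le\Phi(T)+10\psi/g_o$. By (5) and (7),
$$Y\le Wg_o\le\frac{2W}{|T|+2},\qquad
Y\le\frac{g_o(v_o+\varphi)}{\psi}\le11+\frac{2\Phi(T)}{\nu(T)}.$$
Hence $Y\le11+2\mu$ for every $S$. Since $\beta\ge1$, the upper bound follows from (6) and Proposition 1.

For the lower bound we may assume $\mu>0$. Let $T$ attain $\mu$, and take
$$S:=\{i\in V:\Lambda(i)\subseteq T\}\cup(\Lambda\setminus T)\cup\{o\}.$$
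Then $f=f^{(T)}$ and $g$ vanishes on $V$. Therefore $\varphi=\Phi(T)$ and $\psi\le g_o\nu(T)$. By (5) and (7),
$$\frac1Y\le\frac{|T|+2}{W}+\frac{\nu(T)}{\Phi(T)}\le\frac2\mu.$$
Finally, (6) gives $\kappa_\infty(M)\ge\beta\mu-1\ge\beta(\mu-1)$. □

We now need graphs for which the least number of labels on a path is hard to estimate. This is a form of the minimum label path problem [10], related to secluded paths [1] and to monotone satisfying assignments [3]. We give a direct construction. It uses fingerprints modulo primes and the Johnson counting argument for Chinese remainder codes (cf. [9]). Polynomial gaps for other minimization problems were obtained without probabilistically checkable proofs by Umans [16].

An instance of the NP-complete problem SUBSET SUM [8] consists of positive integers $a_1,\dots,a_m,a_0$. It is *solvable* if $a_0$ is the sum of some of $a_1,\dots,a_m$. Take integers $L\ge m$ and $J\ge1$ with $a_0+\dots+a_m<2^L$, and put
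$$h:=5L^2J^3,\qquad K:=2LJ^4.$$

**Proposition 2** *In time polynomial in $L$ and $J$ one can construct a labelled graph with $|V|+|\Lambda|=O(Lh^4\log^2h)$ and a vertex $s$ such that:*

i) *If the instance is solvable, there is a $T$-path from $s$ to $t$ for some $T$ with $|T|=mh$.*

ii) *Otherwise, there is no $T$-path from $s$ to $t$ for any $T$ with $|T|\le K$.*

*Proof* Let $\mathcal Q$ be the set of the first $h$ primes. Each of them is $O(h\log h)$. The labels are the triples $(j,p,\rho)$ with $1\le j\le m$, $p\in\mathcal Q$ and $\rho\in\mathbf Z/p\mathbf Z$.

For each of the $h^2$ ordered pairs $(p,p')\in\mathcal Q^2$ we form a separate block.

- Its vertices are $(j,\rho,\rho')$, where $0\le j\le m$ and $\rho,\rho'$ are residues modulo $p,p'$.
- Such a vertex carries the labels $(j,p,\rho)$ and $(j,p',\rho')$ if $j\ge1$, and no labels if $j=0$.
- There are arcs from $(j-1,\rho,\rho')$ to $(j,\rho,\rho')$ and to $(j,\rho+a_j,\rho'+a_j)$.
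- Its entrance is $(0,0,0)$ and its exit is $(m,a_0\bmod p,a_0\bmod p')$.

Order the blocks, join each exit to the next entrance, and join the last exit to $t$. Let $s$ be the first entrance. The bounds on size and time are clear.

If the instance is solvable, let $\xi_1,\dots,\xi_m=a_0$ be the partial sums of a solution. The $mh$ labels $(j,p,\xi_j\bmod p)$ allow a path through every block. This proves i).

Suppose now that the instance is not solvable and that $|T|\le K$. For an integer $0\le\xi<2^L$, let
$$X_j(\xi):=T\cap\{(j,p,\xi\bmod p):p\in\mathcal Q\}.$$
A nonzero integer of modulus less than $2^L$ has at most $L$ prime divisors. So $|X_j(\xi)\cap X_j(\xi')|\le L$ for $\xi\ne\xi'$.

Put $\tau:=2LJ^2$, so that $\tau^2=2KL$. Fix $j$, and suppose that $k\ge1$ integers $\xi$ satisfy $|X_j(\xi)|\ge\tau$. Choose exactly $\tau$ labels from each of these sets, and let $c_\ell$ be the number of times that $\ell$ is chosen. By the Cauchy–Schwarz inequality,
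$$(k\tau)^2\le K\sum_{\ell\in T}c_\ell^2\le K(k\tau+k^2L)=Kk\tau+\tfrac12(k\tau)^2.$$
Consequently,
$$k\le2K/\tau=2J^2. \tag{9}$$

Define $H_0:=\{0\}$ and, for $j=1,\dots,m$,
$$C_j:=H_{j-1}\cup(H_{j-1}+a_j),\qquad H_j:=\{\xi\in C_j:|X_j(\xi)|\ge\tau\}.$$
Every element of $C_j$ is a subset sum of $a_1,\dots,a_j$, so $a_0\notin H_m$. By (9), $|H_j|\le2J^2$ and $|C_j|\le4J^2$.

Call $(p,p')$ *exceptional* if one of the following holds:

a) For some $j$ and some $\xi\in C_j\setminus H_j$, both $(j,p,\xi\bmod p)$ and $(j,p',\xi\bmod p')$ belong to $T$.

b) For some $\xi\in H_m$, both $p$ and $p'$ divide $\xi-a_0$.

The number of exceptional pairs is at most
$$4mJ^2\tau^2+2J^2L^2\le18L^3J^6<h^2.$$
So some pair $(p,p')$ is not exceptional.

A $T$-path from $s$ to $t$ would cross the block of this pair from entrance to exit. Its vertices there would be $(j,\xi_j\bmod p,\xi_j\bmod p')$ for integers $\xi_0=0$ and $\xi_j\in\{\xi_{j-1},\xi_{j-1}+a_j\}$. If $\xi_{j-1}\in H_{j-1}$, then $\xi_j\in C_j$, and the failure of a) gives $\xi_j\in H_j$. By induction, $\xi_m\in H_m$. Since the path reaches the exit, b) holds. This contradiction proves ii). □

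## 4 Error bounds for LCPs involving $B_\pi^R$-matrices

We can now prove the main result.

**Theorem 2** *Let $0\le c<1/12$. Unless P = NP, there is no efficient error bound of ratio $n^c$ in the infinity norm for the $B_\pi^R$-matrices with $\pi>0$ and $R=e$.*

*Proof* Fix a positive integer $k$ with $c(12k+10)<k-2$. Given an instance of SUBSET SUM, apply Proposition 2 with $J=L^k$. We may take $L$ linear in the input length and larger than any prescribed constant. Then
$$n:=|V|+|\Lambda|+1\le L^{12k+10}.$$
Form the matrix (3) with
$$W:=K,\qquad v_o:=\frac1{2K5^n},\qquad v:=(1-v_o)e_s+v_oe_o.$$
This takes polynomial time.

If the instance is not solvable, then $\Phi(T)=0$ whenever $|T|\le K$. Hence $\mu\le1$, and (4) gives
$$v_o\kappa_\infty(M)\le29. \tag{10}$$

If it is solvable, the set $T$ of Proposition 2 i) satisfies $\Phi(T)\ge5^{-n}/2=K\nu(T)$. Hence
$$\mu\ge\frac{K}{mh+2}\ge\frac{2LJ^4}{7L^3J^3}=\frac27L^{k-2}.$$
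For large $L$, (4) and the choice of $k$ give
$$v_o\kappa_\infty(M)\ge\tfrac27L^{k-2}-1>29n^c. \tag{11}$$
So a bound of ratio $n^c$ would decide SUBSET SUM in polynomial time. □

The bounds of [5, 7, 14] depend on $\pi$, and some depend on further parameters. The next result applies even if the best parameters are hard to find.

**Corollary 1** *Let $0\le c<1/12$, and let $M$ range over the rational matrices of Theorem 2. Let $b(M,w)\in\mathbf Q\cup\{\infty\}$ be computable in polynomial time, where the parameter $w$ has length polynomial in that of $M$. Suppose that $b(M,w)\ge\kappa_\infty(M)$ for all $M$ and $w$. If*
$$\min_w b(M,w)\le n^c\kappa_\infty(M)\quad\text{for all }M,$$
*then NP = coNP.*

*Proof* By (10) and (11), an instance is unsolvable if and only if some $w$ satisfies $v_ob(M,w)<\frac27L^{k-2}-1$. Thus SUBSET SUM belongs to coNP. □

The vector $\pi$ in Theorem 2 has exponentially small entries. Theorem 1 also gives a result for the uniform vector. We use the following theorem of Manurangsi [12]. There is $c_0>0$ such that, under ETH, no polynomial-time algorithm, given a graph with $m$ vertices and an integer $k\le m$, distinguishes between these two cases:

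- the graph has a clique of size $k$;
- every $k$ vertices span at most $m^{-1/(\log\log m)^{c_0}}\binom k2$ edges.

**Theorem 3** *Under ETH, there is no efficient error bound of ratio $n^{1/(\log\log n)^{c_0+1}}$ in the infinity norm for $B$-matrices, even with unit row sums.*

*Proof* Let $(H,k)$ be an instance of the above problem, with $k\ge2$ and $m$ large. Choose an integer $J$ between $\frac12m^{1/(3(\log\log m)^{c_0})}$ and twice this number. Put
$$b:=\binom k2,\qquad z:=4mJ,\qquad W:=kJ.$$
Then $bz\ge2mW$. Let $\Lambda$ consist of the vertices of $H$ and enough unused labels to make $|\Lambda|+1=bz$. Let $V$ consist of $t$ and $5Jz$ copies of each edge of $H$. Each copy carries its two endpoints as labels and has one arc, which goes to $t$. The resulting order satisfies $m\le n\le m^6$.

With $v=e/n$, the matrix (3) is a $B$-matrix with unit row sums. If $E(T)$ is the number of edges of $H$ spanned by $T$, then
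$$\frac{\Phi(T)}{\nu(T)}=\frac{1+JzE(T)}{bz-|T|}.$$
If $T$ is a clique of size $k$, this quotient is at least $J$, and $W/(k+2)\ge J/2$. So $\mu\ge J/2$ in the first case.

In the second case, every $k$ vertices span at most $bJ^{-3}$ edges. Suppose $|T|<W$. The vertices of $H$ in $T$ lie in a vertex set of size between $k$ and $W$. Averaging over its subsets of size $k$ gives
$$E(T)\le J^{-3}W^2/2\le2b/J.$$
Hence $\Phi(T)/\nu(T)\le(1+2bz)/(bz/2)\le5$. If $|T|\ge W$, then $W/(|T|+2)\le1$. Therefore $\mu\le5$.

By (4), $\kappa_\infty(M)/n$ is at least $J/2-1$ in the first case and at most $45$ in the second. The ratio in the statement is at most $m^{6/(\log\log m)^{c_0+1}}=o(J)$. So a bound of that ratio would distinguish the two cases. □

In the other $p$-norms, errors in different components add up. This gives an almost linear gap in the 1-norm.

**Theorem 4** *Let $1\le p<\infty$ and $0\le c<1/p$. Unless P = NP, there is no efficient error bound of ratio $n^c$ in the $p$-norm for the $B_\pi^R$-matrices with $\pi>0$.*

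*Proof* Let $H$ be a graph on $\{1,\dots,k\}$ with independence number $a$. We use the $n=3k+2$ indices $s,t$ and $i^+,i^-,o_i$ for $1\le i\le k$. Draw all arcs from each of the layers
$$\{s\},\ \{1^+,1^-\},\ \dots,\ \{k^+,k^-\},\ \{t\}$$
to the next. Add the arcs $i^-\to o_i$, and $i^+\to o_j$ for each neighbour $j$ of $i$. Let $E$ be the adjacency matrix of this digraph, and put
$$A:=I-n^{-2}E,\qquad \beta:=n^{2(k+1)},\qquad W:=n^3,$$
$$M_0:=A+\beta\Big(e_t+W\sum_i e_{o_i}\Big)e_s^T.$$
By Lemma 1, $M_0$ is a $B_\pi^R$-matrix with $\pi>0$.

Let $t\in S$, $D=D_S$ and $U:=\{i:o_i\in S\}$. With $f:=A_D^{-1}e_t$ and $g:=A_D^{-1}\sum_{i\in U}e_{o_i}$, we have
$$y:=(M_0)_D^{-1}e_t=(1-\lambda)f-\lambda Wg,\qquad
\lambda:=\frac{\beta f_s}{1+\beta f_s+\beta Wg_s}\in[0,1).$$
Here $f_t=1$ and $g_{o_i}=1$ for $i\in U$. All other entries of $f$ and $g$ lie in $[0,1/n]$. Thus $\|f\|_p\le2$ and $\|g\|_p\le|U|^{1/p}+1$.

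If $U$ is independent, it follows that $\|y\|_p\le4Wa^{1/p}$. If $U$ contains an edge $ij$, then both $i^+$ and $i^-$ have an arc to an index where $g=1$. So $g\ge n^{-2}f$ on their layer and, by backward induction, at $s$. Hence $\lambda W\le n^2$ and $\|y\|_p\le2+n^3\le4Wa^{1/p}$.

Conversely, let $U$ be a largest independent set. Let $S$ consist of $s,t$, the indices $i^+,o_i$ for $i\in U$, and the indices $i^-$ for $i\notin U$. Then $g_s=0$ and $\beta f_s=1$, so $y_{o_i}=-W/2$ for $i\in U$. Therefore $\gamma:=\max_{S\ni t}\|y\|_p$ satisfies
$$\tfrac12Wa^{1/p}\le\gamma\le4Wa^{1/p}.$$

By Cramer's rule, an integer $\eta\ge\kappa_p(M_0)$ can be computed in polynomial time. Obtain $M$ by dividing row $t$ of $M_0$ by $\eta$. For $D=D_S$,
$$M_D^{-1}=(M_0)_D^{-1}\big(I+(\eta-1)d_te_te_t^T\big).$$
Since $\gamma\ge1$, we get $\eta\gamma\le\kappa_p(M)\le2\eta\gamma$. A bound of ratio $n^c$ would thus determine $a$ within a factor $O(k^{cp})$, with $cp<1$. But it is NP-hard to approximate $a$ within $k^{1-\delta}$ for every fixed $\delta>0$ [18]. □

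Diagonal scaling is a common way to enlarge a class of matrices. For $M$-matrices, $\kappa_1$ can be computed by linear programming [2]. Our last result shows how much one positive off-diagonal entry can change this.

**Theorem 5** *Let $c>0$ and $1\le p\le\infty$. Unless P = NP, there is no efficient error bound of ratio $2^{n^c}$ in the $p$-norm for matrices that are similar, by a positive diagonal matrix, to a $B_\pi^R$-matrix with $\pi>0$. This holds even for matrices with exactly one positive off-diagonal entry.*

*Proof* Given an instance of 3SAT, form two layered digraphs, with all arcs from each layer to the next.

- The first starts at $a$, has one layer for each variable, consisting of its two literals, and ends at $o$.
- The second starts at $s$, has one layer for each clause, consisting of its occurrences of literals, and ends at $t$.

Add an arc from each occurrence to the opposite literal in the first digraph. Give an integer weight $C\ge1$ to the arcs leaving $a$ or entering $t$, and weight 1 to the others. Let $E$ be the weighted adjacency matrix, and put
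$$A:=I-E,\qquad M:=A+Ce_oe_s^T.$$
Since $E$ is nonnegative and nilpotent, $X:=\operatorname{diag}(A^{-1}e)$ has positive diagonal and $X^{-1}AX$ has positive row sums. So Lemma 1 applies to $X^{-1}MX$.

Let $D=D_S$ and $G:=A_D^{-1}$. The entry $G_{ij}$ is the total weight of the paths from $i$ to $j$ whose vertices, except possibly the last, belong to $S$. Here the weight of a path is the product of its arc weights. No path joins $a$ to $t$. Hence $G_{at}=0$ and $G_{ij}\le2^nC$, with $G_{ij}\le2^n$ if $i\ne a$ and $j\ne t$. By the Sherman–Morrison formula,
$$(M_D^{-1})_{ij}=G_{ij}-\frac{d_oC\,G_{io}G_{sj}}{1+d_oC\,G_{so}}.$$
Every entry other than $(a,t)$ therefore has modulus at most $4^nC^2$.

Suppose that the formula is unsatisfiable and that $G_{ao}G_{st}>0$. A path counted by $G_{ao}$ selects a truth assignment, which falsifies some clause. A path counted by $G_{st}$ visits an occurrence in that clause, and the opposite literal lies on the first path. Thus $G_{so}\ge1$. So the $(a,t)$ entry also has modulus at most $4^nC^2$ for every $S$, and $\kappa_p(M)\le n4^nC^2$.

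If the formula is satisfiable, let $S$ consist of $a,o,s,t$ and the literals and occurrences that are true under a satisfying assignment. Then $G_{ao},G_{st}\ge C$ and $G_{so}=0$, so $\kappa_p(M)\ge C^3$. It remains to choose $C>n4^n2^{n^c}$, which needs only polynomially many digits. □

Table 1 collects the results.

| Matrices | Norm | Excluded ratio | Assumption |
|---|---|---|---|
| $B_\pi^R$, $\pi>0$, $R=e$ | $\infty$ | $n^c$, $c<1/12$ | P ≠ NP |
| $B$-matrices, $R=e$ | $\infty$ | $n^{1/(\log\log n)^{c_0+1}}$ | ETH |
| $B_\pi^R$, $\pi>0$ | $1\le p<\infty$ | $n^c$, $c<1/p$ | P ≠ NP |
| Diagonally similar to $B_\pi^R$, $\pi>0$ | $1\le p\le\infty$ | $2^{n^c}$, any fixed $c$ | P ≠ NP |

**Table 1** Ratios that no efficient error bound attains.

These are worst-case results, and a given bound may still be sharp on particular matrices. We do not claim that the exponents are optimal. For $B$-matrices we have proved neither a fixed polynomial gap nor hardness under P ≠ NP alone.
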